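# Minimax regression adjustment and least favourable covariates in completely randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate adjustment in a randomized experiment needs no outcome model, and it is free to first order when the number of covariates $p$ is negligible relative to the sample size $n$. We study its cost when $p$ is comparable to $n$, with covariates and potential outcomes fixed and both arms of order $n$.

First, for every covariate matrix, the asymptotic minimax risk over bounded outcomes with given bounds on the residual sums of squares equals the largest posterior variance over a class of Gaussian models. Here the outcome bound tends to infinity after $n$. Exactly unbiased linear estimators attain this risk.

Second, suppose that no group of boundedly many units has joint leverage above $\bar\kappa$, where $\bar\kappa$ is below both arm proportions. For outcomes with bounded fourth moments, an unbiased linear estimator then has asymptotic variance at most Neyman's formula for the residuals, with $n\bar\kappa$ subtracted from each of its three sample sizes. The resulting minimax bound is sharp: Gaussian covariates with $p/n\to\bar\kappa$ are least favourable. A randomized version of the estimator gives conservative Wald intervals.

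Third, if only the individual leverage scores are bounded, by $1/m$ for an integer $m$, then strata of size $m$ are least favourable for estimating one arm's mean from exactly linear outcomes.

## 1 Introduction

### 1.1 The randomization model

Each of $n$ units has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$ (Neyman, 1923). A uniformly random set $\mathcal T_1$ of $n_1$ units is treated, and the other $n_0$ units form the control group $\mathcal T_0$. Write $T_i=t$ for $i\in\mathcal T_t$. We observe $Y_i(T_i)$ and wish to estimate
$$\tau=n^{-1}\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.$$
The covariates, including an intercept, form a fixed matrix $X\in\mathbb R^{n\times p}$. Let $H$ be the orthogonal projection onto its column space. The population residuals are $e(t)=(I-H)Y(t)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the entrywise $q$-norm. The symbol $\preceq$ denotes the semidefinite order, and $A_+$ is the positive part of a symmetric matrix.

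### 1.2 Adjustment with many covariates

Responding to Freedman (2008), Lin (2013) showed that least squares adjustment within each arm has, for fixed $p$, asymptotic variance $\sigma_n^2/n$, where
$$\sigma_n^2=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}-\frac{\|e(1)-e(0)\|^2}{n}.\tag{1}$$
Lei and Ding (2021) let $p$ diverge and based their theory on the maximum leverage score $\kappa=\max_iH_{ii}$. Their debiased estimator retains (1) when $\kappa^2p\log p\to0$. Lu, Yang and Wang (2025) obtained (1) for $p=o(n)$.

When $p/n$ does not vanish, adjustment has a first-order cost. Wager et al. (2016) calculated it for Gaussian covariates and a correct homoskedastic linear model. Neither assumption is available under Neyman's model. Leverage scores can be unequal, units can share covariate values, and the residuals can depend on the covariates in any way. We ask how large the cost is in this setting, and which covariate matrices make it largest.

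### 1.3 Our contributions

Theorem 1 characterizes the asymptotic minimax risk without any condition on $X$. It also shows that bias and nonlinearity give no first-order advantage.

Theorems 2 and 3 are the main results. They replace the leverage of one unit by the joint leverage of a small group. If this is at most $\bar\kappa$, a constant below both arm proportions, and the outcomes have bounded fourth moments, then an exactly unbiased estimator has scaled variance at most
$$V_n=\frac{\|e(1)\|^2}{n_1-n\bar\kappa}+\frac{\|e(0)\|^2}{n_0-n\bar\kappa}-\frac{\|e(1)-e(0)\|^2}{n-n\bar\kappa},\tag{2}$$
up to a vanishing remainder. For Gaussian covariates with $p/n\to\bar\kappa$, no estimator improves on (2) in the minimax sense. Thus, at a given joint leverage, arbitrary covariates and outcomes cost no more than the Gaussian linear model does.

Theorem 4 shows that individual leverage scores cannot play the same role, and identifies a different least favourable matrix for them. Theorem 5 gives confidence intervals.

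## 2 Regression Adjustment

### 2.1 Linear estimators and minimax risk

Stack $Y(1)$ and $Y(0)$ into $y\in\mathbb R^{2n}$, so that $\tau=c^\top y/n$ with $c=(\mathbf 1^\top,-\mathbf 1^\top)^\top$. A *rule* assigns to each $T$ a vector $w\in\mathbb R^{2n}$ that vanishes on the unobserved coordinates. It defines the linear estimator $w^\top y/n$. Put
$$g=w-c,\qquad Q=\mathbb E(gg^\top).$$
Then $n$ times the mean squared error is $y^\top Qy/n$, and the estimator is unbiased if $\mathbb Eg=0$.

Let $\Omega_1,\Omega_2,\ldots$ be a fixed number of positive semidefinite $2n\times2n$ matrices with norms bounded in $n$. Define
$$\mathcal Y_n(M)=\{y:\|y\|_\infty\le M,\ y^\top\Omega_ky\le n\text{ for all }k\},\qquad R_n(M)=\inf_{\hat\tau}\sup_{y\in\mathcal Y_n(M)}n\,\mathbb E(\hat\tau-\tau)^2 .$$
The infimum is over all estimators. Let $R_n^{\rm lu}(M)$ be the infimum over unbiased linear estimators.

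The leading example is the *residual class*, whose constraints are
$$\|e(1)\|^2\le n\sigma_1^2,\qquad\|e(0)\|^2\le n\sigma_0^2,\tag{3}$$
for constants $\sigma_1,\sigma_0>0$. Further constraints can restrict the fitted values or the heterogeneity of the effects.

The model-based counterpart of $R_n(M)$ is
$$G_n(M)=\max\big\{n\,\mathbb E\operatorname{Var}_\Sigma(\tau\mid T,\text{ observed outcomes}):\ 0\preceq\Sigma\preceq MI,\ \operatorname{tr}(\Omega_k\Sigma)\le n\text{ for all }k\big\},$$
where $y\sim N(0,\Sigma)$ independently of $T$.

### 2.2 Iterated leave-one-out adjustment

Fix an $n\times n$ matrix $\Pi$ and an arm $t$. For sets of units $S$, start from $f^0(S)=0$ and define
$$z_i^j(S)=f_i^j(S\setminus i)+\frac n{n_t}1\{i\in S\}\{Y_i(t)-f_i^j(S\setminus i)\},\qquad f^{j+1}(S)=\Pi z^j(S).\tag{4}$$
By induction, these vectors are linear in the outcomes of the units in $S$. The rule of depth $J$ estimates the total of $Y(t)$ by $\mathbf 1^\top z^J(\mathcal T_t)$. It iterates the leave-one-out adjustment of Wu and Gagnon-Bartsch (2018), and its expansion resembles the higher-order influence functions of Robins et al. (2008).

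The natural choice is $\Pi=H$, but we make two changes.

1. We extract from $H$ a matrix $L$ that carries its large entries, and take $\Pi$ close to $(I-L)^{-1}(H-L)$. The latter matrix still reproduces the columns of $X$, but almost all its columns have only small entries.
2. We remove from the risk matrix a component of small trace, by estimating the corresponding part of $y$.

Lemmas A.2 and A.1 carry out these steps.

## 3 Main Results

### 3.1 Regularity conditions

We consider sequences of finite populations indexed by $n$.

**Assumption 1.** $n_t/n\to\pi_t\in(0,1)$ for $t=0,1$.

The *joint leverage* of a set $S$ of units is
$$\|H_{SS}\|=\max_{b:\,Xb\ne0}\frac{\sum_{i\in S}(Xb)_i^2}{\|Xb\|^2}.$$
It is the largest share that $S$ carries of any linear combination of the covariates. It also appears in multiple-case regression diagnostics (Cook and Weisberg, 1982).

**Assumption 2.** There are a constant $\bar\kappa\ge0$ and sets $\mathcal I_n$ of $o(n)$ units such that, for every fixed $k$,
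$$\limsup_{n\to\infty}\max\{\|H_{SS}\|:|S|\le k,\ S\cap\mathcal I_n=\emptyset\}\le\bar\kappa .$$

This allows unequal leverage scores, off-diagonal entries of $H$ of order one, and $o(n)$ units with arbitrary leverage. It holds with $\bar\kappa=0$ whenever $p=o(n)$. Supplementary Material II gives examples.

**Assumption 3.** $\mathcal M_n=(n^{-1}\|y\|_4^4)^{1/2}=O(1)$.

### 3.2 The minimax risk for an arbitrary covariate matrix

**Theorem 1.** Under Assumption 1,
$$\lim_{M\to\infty}\limsup_{n\to\infty}R_n(M)=\lim_{M\to\infty}\limsup_{n\to\infty}R_n^{\rm lu}(M)=\lim_{M\to\infty}\limsup_{n\to\infty}G_n(M)\in[0,\infty].$$

For the residual class (3), denote this common value by $\mathcal R(X)$. It depends on the sequence of covariate matrices. Letting $M$ diverge removes any fixed limit on the size of the fitted values.

### 3.3 Least favourable covariates

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\bar\kappa<\min(\pi_1,\pi_0)$. There are unbiased linear estimators $\hat\tau$ and numbers $\gamma_n\to0$ such that, for all large $n$ and all $y\in\mathbb R^{2n}$,
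$$n\operatorname{Var}(\hat\tau)\le V_n+\gamma_n\mathcal M_n .$$

The same estimator serves for all outcomes. Under Assumption 3 the remainder vanishes, so the bound depends on the outcomes only through their residuals. At $\bar\kappa=0$ it reduces to (1).

**Theorem 3.** Under Assumption 1, the supremum of $\mathcal R(X)$ over all sequences satisfying Assumption 2 with a given $\bar\kappa$ is
$$\frac{\sigma_1^2}{\pi_1-\bar\kappa}+\frac{\sigma_0^2}{\pi_0-\bar\kappa}-\frac{(\sigma_1-\sigma_0)^2}{1-\bar\kappa}\tag{5}$$
if $\bar\kappa<\min(\pi_1,\pi_0)$, and is infinite otherwise. In the first case it is attained by a sequence of realizations of $X=(\mathbf 1,Z)$, where $Z$ has $\lfloor n\bar\kappa\rfloor$ columns of independent standard normal entries.

Gaussian covariates are usually regarded as the favourable case, because their maximum leverage is close to its lower bound $p/n$. Theorem 3 says that they are the hardest case among matrices with the same joint leverage.

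The answer changes if only individual leverage scores are controlled.

**Theorem 4.** Suppose Assumption 1 holds and $\max_iH_{ii}\le\kappa$ for a constant $\kappa\in(0,1]$. Let $R_n^0$ be the minimax value of $n\mathbb E(\hat\tau-\tau)^2$ over outcomes with $Y(0)=0$, $e(1)=0$ and $\|Y(1)\|^2\le n$. Then
$$\limsup_{n\to\infty}R_n^0\le\frac{q}{\kappa(1-q)},\qquad q=\pi_0^{1/\kappa}.$$
If $m=1/\kappa$ is an integer and $X$ spans the indicators of $n/m$ strata of size $m$, then equality holds, and $\mathcal R(X)=\infty$.

So no fixed positive bound on the maximum leverage can give a variance bound that depends only on the residuals.

### 3.4 Confidence intervals

Let $V_n^+$ be the sum of the first two terms of (2). Estimate it by
$$\hat V=\sum_{t=0,1}\frac{\max(\hat E_t,0)}{n_t-n\bar\kappa},\qquad \hat E_t=\frac n{n_t}\sum_{i\in\mathcal T_t}(1-H_{ii})Y_i(t)^2-\frac{n^2}{n_t^2}\sum_{i\ne l\in\mathcal T_t}H_{il}Y_i(t)Y_l(t).$$

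**Theorem 5.** Suppose Assumptions 1–3 hold with $\bar\kappa<\min(\pi_1,\pi_0)$. There are a randomized estimator $\tilde\tau$, an auxiliary variable $U$ independent of $T$, and variances $s_n^2(U)\le V_n+o_{\mathbb P}(1)$ with the following properties.

(a) The Lévy distance between the conditional law of $n^{1/2}(\tilde\tau-\tau)$ given $U$ and $N\{0,s_n^2(U)\}$ tends to zero in probability.

(b) $\hat V-V_n^+\to0$ in probability.

Hence, if $\liminf V_n^+>0$, the interval $\tilde\tau\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$.

### 3.5 Comparison with existing results

Chiang, Matsushita and Otsu (2023) and Song (2025) enlarge the range of $p$ in Lei and Ding (2021) by cross-fitting and by higher-order corrections. Chang, Middleton and Aronow (2024) remove the bias exactly. All three obtain the variance (1), in regimes with $p=o(n)$.

The closest work is Lu, Yang and Wang (2025); see also Zhao et al. (2024). They prove a central limit theorem for a quadratic estimator when $p/n\to a$. With balanced leverage scores, their Corollary 1 bounds its variance below by $(1+a)^2-(1+2a)R^2$ times that of the difference in means. This stays positive when the linear fit is perfect, whereas (2) is then zero. For small $R^2$ their variance can be below (2), because (2) must allow for large fitted values. Theorem 1 covers classes that bound the fitted values.

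Finite-population minimax theory includes Cheng and Li (1983) and, recently, Sudijono, Dobriban and Tchetgen Tchetgen (2026). Chen, Valiant and Valiant (2020) use semidefinite programming to approximate the best linear estimator. Theorem 1 combines such a duality with concentration of the prior, as in Pinsker (1980). Its additional ingredient is Lemma A.1, which permits the restriction to priors with bounded spectrum. In Lemma A.3 we treat multiplication by a random matrix as an operator on polynomials, a viewpoint developed for Gaussian matrices by Bandeira et al. (2026).

Our results have four limitations.

- Unlike Lei and Ding (2021), we constrain moments of the outcomes, and not only of the residuals.
- We give no rate for $\gamma_n$.
- Normality is proved for a modified estimator, which need not be linear or exactly unbiased.
- The constructions establish what is attainable. They are not offered as practical algorithms.

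# Supplementary Material I: Proofs

Section A states three lemmas, Section B derives the theorems, and Section C proves the lemmas. Constants $C$ do not depend on $n$. They may depend on $\pi_1$, $\bar\kappa$, the bounds on the $\Omega_k$, and a fixed depth $J$.

## A Technical Lemmas

The first lemma removes a component of small trace from a risk matrix. It also removes the bias, and transfers a rule to complete randomization.

**Lemma A.1.** Let $T^*$ be a random assignment with a permutation-invariant law. Let $w$ be a rule such that, under this law, $Q\preceq A+N$ with $A,N\succeq0$. Take $1/n\le\epsilon\le\min(n_1,n_0)/(10n)$, and let $\mathcal B$ be the event $|\sum_iT_i^*-n_1|>\lceil\epsilon n\rceil$. Under Assumption 1, some unbiased linear estimator for the completely randomized experiment satisfies $n^2\operatorname{Var}(\hat\tau)\le y^\top Ay+\Delta$, where
$$\Delta=C\sum_{l=1}^{2n}y_l^2\Big\{\epsilon\,\mathbb Ew_l^2+\mathbb E(w_l^21_{\mathcal B})+\frac{N_{ll}}\epsilon\Big\}+\frac{C\|A\|\|y\|_\infty^2}{\epsilon}.$$

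The second lemma supplies the matrix in (4). Put $s=\bar\kappa/(1-\bar\kappa)$, and let $\Pi_{\cdot S}$ denote the columns of $\Pi$ indexed by $S$.

**Lemma A.2.** Under Assumption 2 with $\bar\kappa\le1/2$, there are matrices $W$ and $\Pi$, with $\|W\|\le(1-\bar\kappa)^{-1}$ and $\|\Pi\|\le2$, such that:

(i) $I-\Pi$ and $W(I-H)$ differ in $o(n)$ columns;

(ii) $\mu:=\max_{i,l}|\Pi_{il}|\to0$;

(iii) $\max_{|S|\le k}\|\Pi_{\cdot S}\|^2\le s+o(1)$ for every fixed $k$.

For the third lemma, let the $T_i^*$ be independent Bernoulli$(n_1/n)$ variables, and let $\chi_i$ be $T_i^*$ standardized to mean zero and variance one. Put $a_1=-(n_0/n_1)^{1/2}$ and $a_0=(n_1/n_0)^{1/2}$. Define
$$P_j(v)=\sum_{i_1,\ldots,i_j\text{ distinct}}\chi_{i_1}\Pi_{i_1i_2}\chi_{i_2}\cdots\Pi_{i_{j-1}i_j}\chi_{i_j}v_{i_j}.$$
For different $j$ these variables are uncorrelated.

Call a sequence of symmetric matrices *negligible* if its operator norm is $O(1)$ and its nuclear norm is $o(n)$. Sums, positive parts and congruence by bounded matrices preserve this property.

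**Lemma A.3.** Suppose Assumption 1 holds. Fix $J$ and take $\Pi$ from Lemma A.2. Under $T^*$, the rule of depth $J$ is unbiased, has $\|Q\|\le C$, and satisfies
$$g^\top y=\sum_{j=1}^{J+1}P_j(B_jy)+\mathrm{rem},\qquad\mathbb E(\mathrm{rem}^2)\le C\mu^2\|y\|^2,\tag{A.1}$$
where
$$B_jy=-(I-\Pi)\{a_1^jY(1)-a_0^jY(0)\}\quad(j\le J),\qquad B_{J+1}y=-\{a_1^{J+1}Y(1)-a_0^{J+1}Y(0)\}.$$
Moreover, there are negligible matrices $E_j$ such that, uniformly in $v$,
$$\mathbb EP_j(v)^2\le\{s^{j-1}+o(1)\}\|v\|^2+v^\top E_jv.\tag{A.2}$$

## B Proofs of the main results

We use the following fact twice. Suppose that, given the data, $\tau$ is normal with variance $v/n$, where $v\le v_0$. Let $\xi\sim N(0,1)$. Anderson's inequality and $\min(x,D)\ge x-x^2/D$ give, for every estimator and every $D>0$,
$$\mathbb E\min\{n(\hat\tau-\tau)^2,D\}\ge\mathbb E\min(v\xi^2,D)\ge\mathbb Ev-3v_0^2/D.\tag{B.1}$$

### B.1 Proof of Theorem 1

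All three quantities increase with $M$, and $R_n\le R_n^{\rm lu}$.

*Upper bound.* Fix a large $\Lambda$. A Gaussian posterior variance is the error of the best linear predictor. Hence $G_n(\Lambda)=\max_\Sigma\min_w\operatorname{tr}(Q\Sigma)/n$. The objective is convex in $w$ and linear in $\Sigma$, which ranges over a compact convex set. By the minimax theorem, some rule satisfies
$$\max_\Sigma\operatorname{tr}(Q\Sigma)/n\le\beta:=G_n(\Lambda)+1/n .$$

The trace constraints hold strictly at $\Sigma=0$. Lagrange duality therefore gives $\lambda_k\ge0$ such that, with $A=\sum_k\lambda_k\Omega_k$ and $N=(Q-A)_+$,
$$\sum_k\lambda_k+\Lambda\operatorname{tr}(N)/n\le\beta .$$
Thus $Q\preceq A+N$, $\|A\|\le C\beta$, and $\mathbb E\|w\|^2\le4n+2\operatorname{tr}Q\le Cn(1+\beta)$. Also $y^\top Ay\le n\beta$ on $\mathcal Y_n(M)$.

Apply Lemma A.1 with $T^*$ completely randomized and $\epsilon=\Lambda^{-1/2}$. For large $n$,
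$$R_n^{\rm lu}(M)\le\beta+CM^2(1+\beta)(\Lambda^{-1/2}+\Lambda^{1/2}/n).$$
We may assume that the limit for $G_n$ is finite. Let $n$, $\Lambda$ and $M$ tend to infinity in that order.

*Lower bound.* Let $\Sigma$ attain $G_n(\Lambda)$, fix $\eta\in(0,1)$, and draw $y\sim N\{0,(1-\eta)\Sigma\}$. Let $\bar y$ be $y$ with its entries clipped to $[-M,M]$. Then $\mathbb E\|y-\bar y\|^2\le6n\Lambda^2/M^2$. Each $y^\top\Omega_ky$ has mean at most $(1-\eta)n$ and variance $O(n)$. The inequalities of Chebyshev and Markov give
$$\mathbb P\{\bar y\notin\mathcal Y_n(M)\}\le\delta:=o(1)+C\Lambda^2/(\eta M)^2 .$$

Apply an estimator with maximum risk at most $R_n(M)+1/n$ to the observed entries of $\bar y$. Add the difference in means of the observed entries of $y-\bar y$. The sum estimates $\tau$, whose posterior variance is at most $2\Lambda/n$. By (B.1) and Minkowski's inequality,
$$\{(1-\eta)G_n(\Lambda)-12\Lambda^2/D\}_+^{1/2}\le\{R_n(M)+1/n\}^{1/2}+(D\delta)^{1/2}+C\Lambda/M .$$
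Let $n\to\infty$, $M\to\infty$, $D\to\infty$, $\eta\to0$ and $\Lambda\to\infty$ in that order. ∎

### B.2 Proof of Theorem 2

Since $\bar\kappa<\min(\pi_1,\pi_0)$, there is $r<1$ with $s\max(a_1^2,a_0^2)\le r$ for large $n$. Using $a_1a_0=-1$, we have
$$\sum_{j\ge1}\frac{s^{j-1}a_t^{2j}}{(1-\bar\kappa)^2}=\frac1{n_t/n-\bar\kappa}-\frac1{1-\bar\kappa},\qquad\sum_{j\ge1}\frac{s^{j-1}(a_1a_0)^j}{(1-\bar\kappa)^2}=-\frac1{1-\bar\kappa}.$$
Therefore
$$nV_n=(1-\bar\kappa)^{-2}\sum_{j\ge1}s^{j-1}\|a_1^je(1)-a_0^je(0)\|^2.\tag{B.2}$$

Fix $J$. By Lemma A.2(i),
$$(I-\Pi)^\top(I-\Pi)\preceq(1-\bar\kappa)^{-2}(I-H)+E$$
with $E$ negligible. Combine this with (A.1), (A.2) and (B.2). For large $n$ we obtain $Q\preceq A+N$, where $N\succeq0$ is negligible and
$$y^\top Ay=nV_n+\eta_J\|y\|^2,\qquad\eta_J=C_0r^J+1/J .$$
Here $C_0r^J$ accounts for the term $j=J+1$, and $C_0$ does not depend on $J$.

Choose $\epsilon=\epsilon_n\to0$ so slowly that $\epsilon\ge1/\log n$ and $\epsilon^{-2}\sum_lN_{ll}^2=o(n)$. This is possible because $\sum_lN_{ll}^2\le\|N\|\operatorname{tr}N$. The terms of $\Delta$ in Lemma A.1 are bounded as follows.

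- We have $\mathbb Ew_l^2\le2+2\|Q\|\le C$ and $\|y\|^2\le2^{1/2}n\mathcal M_n$.
- Each $w_l$ is a polynomial of degree at most $J+1$ in $\chi$, so $w_l^2\le Cn^{J+1}$. Hoeffding's inequality gives $\mathbb P(\mathcal B)\le2\exp(-2n/\log^2n)$.
- By Cauchy–Schwarz, $\sum_ly_l^2N_{ll}/\epsilon=o(n)\mathcal M_n$.
- We have $\|y\|_\infty^2\le n^{1/2}\mathcal M_n$.

Thus $\Delta=o(n)\mathcal M_n$ uniformly in $y$, and
$$n\operatorname{Var}(\hat\tau)\le V_n+\{2^{1/2}\eta_J+o(1)\}\mathcal M_n.$$
Now let $J$ tend to infinity sufficiently slowly. ∎

### B.3 Proof of Theorem 3

Suppose first that $\bar\kappa<\min(\pi_1,\pi_0)$. In (2), the coefficients of $\|e(1)\|^2$, $\|e(0)\|^2$ and $e(1)^\top e(0)$ are positive. Theorem 2 and Cauchy–Schwarz therefore show that (5) is an upper bound.

For the lower bound, let $X=(\mathbf 1,Z)$ as in the statement, so that $p=1+\lfloor n\bar\kappa\rfloor$. Let $\bar z$ be the mean of the rows of $Z$. Let $\bar z_t$ and $S_t$ be their mean and centred scatter matrix in arm $t$. Put
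$$h_t=(n/n_t)\mathbf 1+n(Z-\mathbf 1\bar z_t^\top)S_t^{-1}(\bar z-\bar z_t),$$
omitting the second term if $\bar\kappa=0$. The least squares weights $w_t^0$ equal $h_t$ on $\mathcal T_t$ and vanish elsewhere. They satisfy $H(w_t^0-\mathbf 1)=0$.

The Wishart matrix $S_t$ is independent of $\bar z-\bar z_t\sim N\{0,(n_t^{-1}-n^{-1})I\}$. Hence, with independent chi-squared variables,
$$\frac{\|w_t^0\|^2}n\overset{d}=\frac n{n_t}+\Big(\frac n{n_t}-1\Big)\frac{\chi^2_{p-1}}{\chi^2_{n_t-p+1}}\longrightarrow\frac{1-\bar\kappa}{\pi_t-\bar\kappa}\tag{B.3}$$
in probability.

The extreme singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, lie between $k^{1/2}-d^{1/2}-x$ and $k^{1/2}+d^{1/2}+x$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). So $\|h_t\|^2\le Cn$ with probability tending to one.

Next, $H-\mathbf 1\mathbf 1^\top/n$ projects onto a uniformly distributed subspace of $\mathbf 1^\perp$. Exponential concentration of beta variables, polarization and a union bound give $\max_{i,l}|H_{il}-\bar\kappa1\{i=l\}|\to0$ in probability. By Fubini's theorem we can fix realizations of $Z$ for which Assumption 2 holds, and for which (B.3) and the bound on $h_t$ hold in probability over $T$.

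Take the prior $Y(t)=b\sigma_t\zeta+\Lambda^{1/2}H\zeta_t$. Here $\zeta,\zeta_1,\zeta_0$ are independent standard normal vectors and $b^2=n/(n-p)$. The prior meets the trace constraints, and its covariance has norm at most $C+\Lambda$. The posterior variance of $n\tau$ is
$$\min_{d_1,d_0}\ b^2\|u+\sigma_1d_1-\sigma_0d_0\|^2+\Lambda\|Hd_1\|^2+\Lambda\|Hd_0\|^2,$$
where $d_t$ is supported on $\mathcal T_t$ and $u=\sigma_1(w_1^0-\mathbf 1)-\sigma_0(w_0^0-\mathbf 1)$.

On $\mathcal T_t$, the vector $u$ agrees with a fixed linear combination of $h_t$ and $\mathbf 1$. Both lie in the column space of $X$. With probability tending to one, it follows that $|u^\top d_t|\le Cn^{1/2}\|Hd_t\|$, and the minimum is at least $b^2\|u\|^2-Cn/\Lambda$. Finally,
$$\|u\|^2=\sigma_1^2\|w_1^0\|^2+\sigma_0^2\|w_0^0\|^2-n(\sigma_1-\sigma_0)^2 .$$
By (B.3), $b^2\|u\|^2/n$ converges to (5). Theorem 1 and $\Lambda\to\infty$ give the lower bound.

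Assumption 2 weakens as $\bar\kappa$ increases, and (5) diverges as $\bar\kappa\uparrow\min(\pi_1,\pi_0)$. This proves the remaining case. ∎

### B.4 Proof of Theorem 4

*Upper bound.* We combine the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) with an ordered estimator in the manner of Raj (1956).

Fix $0<\lambda<-\log\pi_0$, and draw $K=\lfloor\lambda n\rfloor$ independent uniform units $i_1,\ldots,i_K$. By bounded differences, at most $n_1$ of them are distinct, except with exponentially small probability. When this happens, complete them uniformly to a set $\mathcal T_1$ of size $n_1$. Otherwise draw $\mathcal T_1$ independently and estimate $\tau$ by zero; this costs $o(1)$ because $|\tau|\le1$. By symmetry $\mathcal T_1$ is uniform, so the sequence can be simulated given the actual assignment.

Put $f_0=0$ and $d_k=Y(1)-f_k$, where
$$f_k=f_{k-1}+\kappa^{-1}H_{\cdot i_k}(d_{k-1})_{i_k}.$$
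Since $Hd_{k-1}=d_{k-1}$ and $H_{ii}\le\kappa$, we have $\|d_k\|^2\le\|d_{k-1}\|^2-\kappa^{-1}(d_{k-1})_{i_k}^2$. Hence $\mathbb E\|d_k\|^2\le n\theta^k$, with $\theta=1-1/(n\kappa)$.

The estimates $\mathbf 1^\top f_{k-1}/n+(d_{k-1})_{i_k}$ have errors that are martingale differences, with variances at most $\theta^{k-1}$. Their average with weights proportional to $\theta^{1-k}$ has scaled variance at most
$$n\Big/\sum_{k=0}^{K-1}\theta^{-k}\longrightarrow\frac1{\kappa(e^{\lambda/\kappa}-1)}.$$
Let $\lambda\uparrow-\log\pi_0$.

*Lower bound.* Give the $p=n/m$ strata the values $\zeta+\zeta_1,\ldots,\zeta+\zeta_p$. The variables are independent and centred normal, with $\operatorname{Var}\zeta=\Lambda/p$ and $\operatorname{Var}\zeta_b=v<1$. Then $\|Y(1)\|^2\le n$ with probability tending to one.

Let $p_0$ count the strata with no treated unit. A second moment calculation gives $p_0/p\to q$ in probability. The posterior variance of $n^{1/2}\tau$ is bounded and equals
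$$\frac n{p^2}\Big\{p_0v+\frac{p_0^2}{p/\Lambda+(p-p_0)/v}\Big\}\longrightarrow m\Big\{qv+\frac{q^2}{1/\Lambda+(1-q)/v}\Big\}.$$
Apply (B.1) and let $n\to\infty$, $D\to\infty$, $\Lambda\to\infty$ and $v\uparrow1$. The result is $mq/(1-q)$.

The prior with $\zeta=0$ and $v=M/m$ has zero residuals and covariance of norm $M$. It shows that $\liminf G_n(M)\ge qM$, so $\mathcal R(X)=\infty$. ∎

### B.5 Proof of Theorem 5

Fix $J$, and use $A$, $N$ and $\epsilon$ from Section B.2. Section C.1 constructs a vector $\hat y$, a matrix $K$ and a randomized estimator $\tilde\tau_0$. Since $A\succeq\eta_JI$, we have $\|K\|\le C$. Put $v_j=B_j(I-K)y$ and $\hat v_j=B_j(I-K)\hat y$, so that $\|v_j\|^2=O(n)$. By (A.1), (C.2) and (C.3),
$$n(\tilde\tau_0-\tau)=\sum_jP_j(v_j)+o_{\mathbb P}(n^{1/2}),\qquad\sum_j\mathbb EP_j(v_j)^2\le y^\top Ay+o(n).\tag{B.4}$$

*Removing large coordinates.* Each coordinate of $\hat v_j-v_j$ has the form $\sum_lb_ly_l\xi_l$, where $b$ is a row of a bounded matrix and the $\xi_l$ are defined in Section C.1. Indicators of a simple random sample are negatively associated. Apply Hoeffding's inequality given $T^*$, separately for each arm and each sign of $b_ly_l$. This bounds the fourth moment of the coordinate by
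$$C\epsilon^{-4}\Big(\sum_lb_l^2y_l^2\Big)^2\le C\epsilon^{-4}\sum_lb_l^2y_l^4.$$
Summing over coordinates shows that $\|\hat v_j-v_j\|_\infty\le n^{0.26}$ with probability tending to one.

Let $U$ be uniform on $[0.45,0.49]$ and independent of everything else. For a vector $v$, let $v^>$ retain the entries of absolute value above $n^U$, and put $v^<=v-v^>$. Define
$$\tilde\tau=\tilde\tau_0-n^{-1}\sum_jP_j(\hat v_j^>).$$
Only $O(n^{0.1})$ entries of $v_j$ exceed $n^{0.45}/2$ in absolute value. The probability that one of these absolute values is within $n^{0.26}$ of $n^U$ is $O(n^{0.1+0.26-0.45})=o(1)$. So $\hat v_j^>$ and $v_j^>$ have the same support with probability tending to one.

For a coordinate vector $v$, we have $\mathbb EP_j(v)^2\le C$. Hence $P_j(\hat v_j^>-v_j^>)=O_{\mathbb P}(n^{0.36})$, and
$$n(\tilde\tau-\tau)=\sum_jP_j(v_j^<)+o_{\mathbb P}(n^{1/2}).$$

*Normality.* View the tensor $\Pi_{i_1i_2}\cdots\Pi_{i_{j-1}i_j}v_{i_j}$ as a matrix, by splitting its indices into two nonempty groups. We claim that this matrix has norm at most $2^{j-1}\|v\|_\infty$.

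After transposing if necessary, there is $a$ such that $i_a$ is a row index and $i_{a+1},\ldots,i_j$ are column indices. The matrix acts in three steps.

1. Summing out $i_{a+2},\ldots,i_j$ has norm at most $2^{j-a-1}\|v\|_\infty$, because the rows of $\Pi$ have norm at most 2.
2. Applying $\Pi$ to the index $i_{a+1}$ has norm at most 2.
3. For each $i_a$, the remaining matrix has Frobenius norm at most $2^{a-1}$, because the columns of $\Pi$ have norm at most 2.

This proves the claim. By (C.7), restricting to distinct indices costs a factor of at most $j^j$. Symmetrization preserves the bound. It also follows that the monomials of $P_j(v)$ containing a given $\chi_i$ have total $L^2$ norm at most $C\|v\|_\infty$.

We use the following consequence of the fourth moment and invariance theorems (Nourdin, Peccati and Reinert, 2010). Consider a sum of boundedly many homogeneous multilinear polynomials, of bounded degrees and variances, in independent, standardized, uniformly bounded variables. If all influences and all nontrivial contractions of their symmetric kernels tend to zero, then so does the Lévy distance of the sum from the centred normal law with the same variance.

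A contraction has norm $\|FF^\top\|_F\le\|F\|\|F\|_F$, where $F$ is one of the matrices just considered. Since $\|v_j^<\|_\infty\le n^{0.49}$, the result applies to $n^{-1/2}\sum_jP_j(v_j^<)$, uniformly in $U$.

*The variance.* Split $v_j^>=v'+v''$, where $v''$ retains the entries above $n^U\log n$ in absolute value. Each entry belongs to $v'$ with probability $O(\log\log n/\log n)$, so $\|v'\|^2=o_{\mathbb P}(n)$. Also $\|v''\|_1\le Cn^{1-U}/\log n$.

Every monomial that multiplies $v''_i$ in $P_j(v'')$ contains $\chi_i$. Therefore, given $U$,
$$|\operatorname{Cov}\{P_j(v_j^>),P_j(v_j^<)\}|\le C\|v'\|\|v_j\|+C\|v''\|_1n^U=o_{\mathbb P}(n).$$
By (B.4), the conditional variance of $n^{-1/2}\sum_jP_j(v_j^<)$ is at most $V_n+2^{1/2}\eta_J\mathcal M_n+o_{\mathbb P}(1)$. All these limits are uniform over $\mathcal M_n\le J$. Letting $J$ tend to infinity sufficiently slowly proves (a).

*The variance estimator.* Write $Y=Y(t)$. Under Bernoulli$(n_1/n)$ assignment, $\hat E_t$ has mean $\|e(t)\|^2$. Its linear and quadratic parts in $\chi$ have variances at most $C\|Y\|_\infty^2\|Y\|^2=O(n^{3/2})$.

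Couple this assignment with $T$ so that they differ on $O_{\mathbb P}(n^{1/2})$ units. By Assumption 3, the restriction of $Y$ to those units has norm $O_{\mathbb P}(n^{3/8})$. Since $\hat E_t$ is a quadratic form with bounded norm, it changes by $O_{\mathbb P}(n^{7/8})$. This proves (b). Coverage follows from $V_n\le V_n^+$. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma A.1

Put $r=\lceil\epsilon n\rceil$ and $n^*=\sum_iT_i^*$. We couple $T$ with $T^*$ as follows. Off $\mathcal B$, move $r+(n^*-n_1)_+$ uniformly chosen treated units to control. Independently, move $r+(n_1-n^*)_+$ uniformly chosen control units to treatment. On $\mathcal B$, draw $T$ afresh. By symmetry, $T$ is completely randomized.

For each coordinate $l$, let $O_l$ indicate that it is observed under $T$. Put
$$p_l=\mathbb E(O_l\mid T^*),\qquad\xi_l=O_l/p_l-1,\qquad\hat y_l=(1+\xi_l)y_l .$$
Then $\hat y$ is computable from $T^*$ and the data, and $\mathbb E(\hat y\mid T^*)=y$. The variance formula for simple random sampling, applied to each arm, gives
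$$\operatorname{Var}\{b^\top(\hat y-y)\mid T^*\}\le4\sum_lb_l^2y_l^2(1-p_l)/p_l\tag{C.1}$$
for every $T^*$-measurable $b$. Always $1/p_l\le C/\epsilon$. Off $\mathcal B$, the coordinates observed under $T^*$ have $(1-p_l)/p_l\le C\epsilon$.

Let $K=(A+N)^\dagger N$, where $\dagger$ denotes the pseudoinverse. Since $N(A+N)^\dagger N\preceq N$,
$$K^\top QK\preceq N,\qquad(I-K)^\top Q(I-K)\preceq A-N+N(A+N)^\dagger N\preceq A.\tag{C.2}$$
In particular, $b_0=(I-K)^\top\mathbb Eg$ satisfies $\|b_0\|^2\le\|A\|$.

Evaluate $w$ and $g$ at $T^*$, and put $n\tilde\tau_0=(w-K^\top g-b_0)^\top\hat y$. Then
$$n(\tilde\tau_0-\tau)=(g-\mathbb Eg)^\top(I-K)y+(w-K^\top g-b_0)^\top(\hat y-y).\tag{C.3}$$
The two terms have mean zero and are uncorrelated. By (C.2), the first has variance at most $y^\top Ay$. By (C.1) and (C.2), the second has variance at most $\Delta$. The estimator $\hat\tau=\mathbb E(\tilde\tau_0\mid T)$ is linear and unbiased, and its variance is no larger. ∎

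### C.2 Proof of Lemma A.2

It suffices to prove the three statements for fixed $k$ and a fixed tolerance $\delta>0$, for all large $n$. We can then let $\delta=1/k$ tend to zero slowly. Arguing by contradiction, it is enough to do so along a further subsequence of any given subsequence.

For sequences of $n\times n$ matrices, write $\langle A,B\rangle=\operatorname{tr}(A^\top B)/n$ and $|A|^2=\langle A,A\rangle$. We use three notions.

- $B$ is *sparse* if its entries, and the number of nonzero entries in each row and column, are bounded uniformly in $n$.
- $A$ is *local* if, for each $\eta>0$, some sparse $B$ has $\limsup|A-B|\le\eta$.
- $E$ is *diffuse* if $|E|=O(1)$ and $\langle E,B\rangle\to0$ for every sparse $B$. The same limit then holds for every local $B$.

Sparse sequences form an algebra and have bounded operator norms. A product of local sequences with bounded operator norms is local. Indeed,
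$$|AA'-BB'|\le|A-B|\|A'\|+\|B\||A'-B'|,$$
and we may choose $B$ before $B'$.

For symmetric matrices and Lipschitz $\phi$, expansion in the two eigenbases gives $|\phi(A)-\phi(B)|\le\operatorname{Lip}(\phi)|A-B|$. Polynomial approximation then shows that $\phi(A)$ is local whenever $A$ is symmetric and local.

*Step 1: the local part of $H$.* Let $H^{(j)}$ retain the entries of $H$ of absolute value above $1/j$. It is sparse, because the rows of $H$ have norm at most one. Pass to a subsequence along which $|H^{(j)}|^2\to m_j$ for every $j$, and let $m_\infty=\sup_jm_j$.

Choose $j_n\to\infty$ so slowly that $L_0=H^{(j_n)}$ satisfies $|L_0|^2\to m_\infty$. Then $|L_0-H^{(j)}|^2\to m_\infty-m_j$, so $L_0$ is local. The entries of $H-L_0$ tend to zero uniformly, so $H-L_0$ is diffuse.

Let $L_1$ be $L_0$ with its eigenvalues clipped to $[0,1]$. It is local. Clipping fixes $H$, so $|H-L_1|\le|H-L_0|$. Diffuseness gives
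$$|H-L_1|^2=|H-L_0|^2+|L_0-L_1|^2+o(1).$$
Hence $|L_0-L_1|\to0$, and $H-L_1$ is diffuse.

*Step 2: its spectrum.* Let $B$ be sparse. Setting its rows in $\mathcal I_n$ to zero changes it by $o(1)$ in the norm $|\cdot|$. Assumption 2, applied to each column, then gives $|HB|^2\le\bar\kappa|B|^2+o(1)$. By approximation, this holds for local $B$ as well.

Take $B=(L_1-\bar\kappa I)_+$. Then
$$|HB|^2=\langle H,B^2\rangle=\langle L_1,B^2\rangle+o(1)=\bar\kappa|B|^2+\operatorname{tr}(B^3)/n+o(1).$$
So $\operatorname{tr}(B^3)/n\to0$, and $|B|\to0$. Thus $L=L_1-B$ is local, $0\preceq L\preceq\bar\kappa I$, and $H-L$ is diffuse.

*Step 3: removing the local part.* Put
$$W=(I-L)^{-1},\qquad\Pi^0=I-W(I-H)=W(H-L).$$
Then $W$ is local and $\|\Pi^0\|\le2$. For sparse $B$, we have $\langle\Pi^0,B\rangle=\langle H-L,WB\rangle\to0$. Also
$$|(H-L)B|^2=\langle H,BB^\top\rangle-2\langle H,LBB^\top\rangle+|LB|^2=\langle L-L^2,BB^\top\rangle+o(1).$$
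Since $\bar\kappa\le1/2$, we have $L-L^2\preceq\bar\kappa(1-\bar\kappa)I$. Therefore
$$|\Pi^0B|^2\le s|B|^2+o(1).\tag{C.4}$$

*Step 4: exceptional columns.* The entries of $\Pi^0$ of absolute value above $\delta$ form a sparse matrix. Its inner product with $\Pi^0$ tends to zero, so there are $o(n)$ such entries.

Call $S$ bad if $|S|\le k$ and $\|\Pi^0_{\cdot S}\|^2>s+\delta$. Take a maximal family of disjoint bad sets. For each, take a unit vector supported on it that attains the norm. Padded with zero columns, these vectors form a sparse matrix. By (C.4), the family has $o(n)$ members. Every bad set meets its union.

Obtain $\Pi$ from $\Pi^0$ by setting to zero the columns in this union and the columns with an entry above $\delta$ in absolute value. This does not increase the operator norm, and it gives (i)–(iii) with tolerance $\delta$. ∎

### C.3 Proof of Lemma A.3

*The expansion.* The products $\chi_S=\prod_{i\in S}\chi_i$ are orthonormal. Let $u$ be a random vector whose coordinate $u_i$ has degree at most $d$ and does not involve $\chi_i$. Write $\|u\|_{L^2}^2=\mathbb E\|u\|^2$, and let $\circ$ denote the entrywise product.

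We have $\chi\circ u=\sum_S\chi_Sb_S$, where $b_S$ is supported on $S$, $|S|\le d+1$, and $\sum_S\|b_S\|^2=\|u\|_{L^2}^2$. Consequently
$$\mathbb E(\chi^\top u)^2=\sum_S(\mathbf 1^\top b_S)^2\le(d+1)\|u\|_{L^2}^2.\tag{C.5}$$

Write $\Pi(\chi\circ u)=\mathcal Au+\mathcal Nu$, where $(\mathcal Nu)_i$ collects the monomials of the $i$th coordinate that contain $\chi_i$. Lemma A.2 gives
$$\begin{aligned}\|\mathcal Au\|_{L^2}^2&\le\sum_S\|\Pi b_S\|^2\le\{s+o(1)\}\|u\|_{L^2}^2,\\ \|\mathcal Nu\|_{L^2}^2&=\sum_S\|(\Pi b_S)_S\|^2\le(d+1)^2\mu^2\|u\|_{L^2}^2.\end{aligned}\tag{C.6}$$

Consider arm $t$ of $T^*$, with set of units $\mathcal T_t^*$. Put $v=Y(t)$ and $u_i^j=v_i-f_i^j(\mathcal T_t^*\setminus i)$. Then $u^0=v$, and (4) reads $z^j=v-a_t\,\chi\circ u^j$. The error in the estimated total is $-a_t\chi^\top u^J$, which has mean zero.

Leaving out unit $i$ replaces $\chi_i$ by a bounded constant. Hence
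$$u^{j+1}=(I-\Pi)v+a_t\mathcal Au^j+\rho^j,\qquad\|\rho^j\|_{L^2}\le C\mu\|u^j\|_{L^2}.$$
Iterating, we find that $u^J$ is within $C\mu\|v\|$ in $L^2$ of
$$\sum_{j=0}^{J-1}a_t^j\mathcal A^j(I-\Pi)v+a_t^J\mathcal A^Jv .$$
Since $P_j(v)=\chi^\top\mathcal A^{j-1}v$, the bounds (C.5) and (C.6) give (A.1) and $\|Q\|\le C$.

*The variance of $P_j$.* In $\mathbb EP_j(v)^2$, two paths contribute only if they visit the same units. Write them as $(i_1,\ldots,i_j)$ and $(i_{\omega(1)},\ldots,i_{\omega(j)})$ for a permutation $\omega$. The terms with $\omega(1)=1$ sum to
$$\|\mathcal A^{j-1}v\|_{L^2}^2\le\{s^{j-1}+o(1)\}\|v\|^2.$$
Let $v^\top E_jv$ be the sum of the other terms, with $E_j$ symmetric. By (C.5), $\|E_j\|\le C$. It remains to show that $|\operatorname{tr}(E_j\Gamma)|\le C\mu^{1/2}n$ for every symmetric $\Gamma$ with $\|\Gamma\|\le1$.

Fix $\omega$ with $m=\omega(1)\ne1$. Its contribution to this trace is
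$$\Psi=\sum_{i_1,\ldots,i_j\text{ distinct}}\Gamma_{i_ji_{\omega(j)}}\prod_{a=1}^{j-1}\Pi_{i_ai_{a+1}}\Pi_{i_{\omega(a)}i_{\omega(a+1)}}.$$
We remove the distinctness constraint by colour-coding (Alon, Yuster and Zwick, 1995). Colour the units independently and uniformly with $1,\ldots,j$. Let $D_a$ be the diagonal indicator matrix of colour $a$. Then
$$1\{i_1,\ldots,i_j\text{ distinct}\}=j^j\,\mathbb E\prod_a(D_a)_{i_ai_a}.\tag{C.7}$$

For $a\notin\{1,m\}$, let $\tilde D_a$ be $D_a$ times a diagonal matrix of fresh independent signs. Cut the first path at position $m$, and put
$$F=\Pi\tilde D_2\Pi\cdots\tilde D_{m-1}\Pi,\qquad F'=\Pi\tilde D_{m+1}\cdots\Pi\tilde D_j,$$
with $F'=I$ if $m=j$. Define $G$ and $G'$ in the same way from the second path, cut where it visits $i_1$.

Each $\tilde D_a$ occurs once in each path, and averaging over its signs forces its two indices to agree. Thus
$$\Psi=j^j\,\mathbb E\sum_{i,l}(D_1)_{ii}(D_m)_{ll}F_{il}G_{li}(F'\Gamma G'^\top)_{li}.$$
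All these matrices have bounded operator norms, so $\|G\|_4^4\le Cn$ and $\|F'\Gamma G'^\top\|_F^2\le Cn$. Hölder's inequality gives
$$|\Psi|\le Cn^{3/4}(\mathbb E\|F\|_4^4)^{1/4}.$$

Let $\Xi=(\Pi\circ\Pi)^{m-1}$. Its entries are at most $C\mu^2$, and its row sums are at most $C$. Given the colours, $F_{il}$ is a multilinear polynomial of degree $m-2$ in the signs, with second moment at most $\Xi_{il}$.

Bonami's inequality states that $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ for such a polynomial of degree $d$ (O'Donnell, 2014). Therefore $\mathbb E\|F\|_4^4\le C\sum_{i,l}\Xi_{il}^2\le C\mu^2n$, and $|\Psi|\le C\mu^{1/2}n$. Summing over $\omega$ completes the proof. ∎

# Supplementary Material II: Discussion of Assumption 2

*Few covariates.* If $p=o(n)$, let $\mathcal I_n=\{i:H_{ii}>(p/n)^{1/2}\}$. Then $|\mathcal I_n|\le(np)^{1/2}$, and $\|H_{SS}\|\le|S|(p/n)^{1/2}$ outside $\mathcal I_n$. So Assumption 2 holds with $\bar\kappa=0$.

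*Small off-diagonal entries.* If $\max_{i\ne l}|H_{il}|\to0$, Gershgorin's theorem allows $\bar\kappa=\limsup\max_iH_{ii}$. No rate of convergence is needed.

*Shared covariates.* Suppose each row of $X$ is repeated a fixed number $d$ of times, as with household-level covariates. Assumption 2 is preserved with the same $\bar\kappa$. The off-diagonal entry of $H$ for two copies of a row is then as large as their leverage score.

*Unequal scales and local dependence.* Let $X=BX_0$, where $B$ is invertible and has a bounded number of nonzero entries in each row and column. Suppose $\|B\|\|B^{-1}\|\le b$, and that $X_0$ satisfies Assumption 2 with constant $\bar\kappa_0$.

For $u=Bu_0$, we have $\|u_S\|\le\|B\|\|(u_0)_{S'}\|$, where $S'$ collects the supports of the rows of $B$ indexed by $S$. Also $\|u_0\|\le\|B^{-1}\|\|u\|$. So $X$ satisfies Assumption 2 with constant $b^2\bar\kappa_0$. Appending an intercept adds to $H$ a projection of rank at most one, whose diagonal is $o(1)$ outside $o(n)$ units, and so leaves the constant unchanged.
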